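# A single separation proof of the Borwein–Wolkowicz duality theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Wolkowicz gave three sets of conditions for strong duality in a conic linear program of finite value in a normed space. We prove all three cases by one short separation argument; see Theorem 3.1. The only theorem of convex analysis used is the strict separation of a compact convex set from a closed one. The case with a locally compact polar cone needs the primal cone to be closed. This hypothesis is tacit in the original, and we show that the statement is false without it. The other two cases are proved exactly as stated.

*Key words:* Infinite dimensional linear programming, constraint qualification, strong duality, separation, polyhedral cone.

## 1. Introduction

Let $X$ and $Y$ be real normed spaces, $A:X\to Y$ a continuous linear operator, $b\in Y$, $c\in X^*$, and $S\subset X$ a convex cone with polar cone $S^+$. This paper concerns the pair of programs

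$$p=\inf\{cx:\ Ax=b,\ x\in S\},\tag{P}$$

$$d=\sup\{by:\ c-A'y\in S^+,\ y\in Y^*\}.\tag{D}$$

Write $F$ for the feasible set of (P). Borwein and Wolkowicz [4, Theorem 3.1] showed that, for finite $p$, we have $p=d$ with $d$ attained in each of three situations:

(a) $\overline{\operatorname{cone}}(F-S)=X$, the cone $S^+$ is locally compact, and the range of $A'$ is closed (with $S$ closed; see Example 1.1);

(b) $\overline{\operatorname{cone}}(F-S)=X$ and $A$ has finite rank;

(c) $S$ is polyhedral and $A$ has finite rank.

Their proof homogenizes (P), computes the polar of an intersection, and shows that a sum of cones in $X^*\times R$ is closed. The last step rests on Dieudonné's theorem on sums of convex sets in (a) and (b), and on the closedness of finitely generated cones in (c).

The shortest alternatives known to us treat the cases separately. In (a), one first turns local compactness into an interior point of $S$ and then applies Slater's theorem. In (b), one shows that $b$ is in the relative interior of $A(S)$ and then applies Fenchel duality or the subdifferentiability of the value function; see [3] and [13, Proposition 2]. Case (c) is a form of Farkas' lemma, for which [1, 5, 8] give short proofs. Extensions of the theorem to convex programs appear in [7].

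We replace these three arguments by one. The set $H=\{x:Ax=b,\ cx<p\}$ misses $S$, and a functional separating the two is, after scaling, the slack $c-A'y$ of a dual solution. A single compactness lemma supplies that functional in every case. It is applied to $S$ in (a), and to the common null space of $A$ and $c$ in (b) and (c). In (c) we first discard the inequalities that are not needed to exclude $H$, after which a constraint qualification holds automatically. The proof uses no closed-sum theorem, relative interior, subgradient, or theorem of the alternative.

The ingredients are classical. Separating a level set from the cone is the textbook approach under Slater's condition [2]. The finite intersection argument of Lemma 2.1 is standard for systems of inequalities; compare Fan [6]. Lemma 2.2 adapts Radon's proof of Helly's theorem [10], and is close in spirit to the use of minimally infeasible systems by Conforti, Di Summa and Zambelli [5] (see also [12, Section 10]). Our contribution is to combine them into one proof of the whole theorem. For (c) in isolation we claim no gain over the best proofs of Farkas' lemma.

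One hypothesis needs comment. In [4] the cone $S$ is not declared closed, but the proof uses a polar formula stated there for closed cones. In case (a) closedness cannot be omitted.

**Example 1.1.** Let $X=Y=\ell_2$, let $S$ be the subspace of finitely supported sequences, and put $c=(1,\frac12,\frac13,\dots)$. Let $A$ be the orthogonal projection onto $c^\perp$, and let $b=0$. Then $F=\{0\}$ and $p=0$. The set $F-S=S$ is dense, $S^+=\{0\}$ is compact, and the range $c^\perp$ of $A'$ is weakly closed. The dual constraint reads $A'y=c$ and has no solution, so $d=-\infty$.

Section 2 contains the two lemmas and Section 3 the proof of the theorem. Section 4 applies it to best interpolation. Section 5 determines what remains of case (a) when $S$ is not closed.

## 2. Preliminaries and two lemmas

As in [4], dual spaces carry the w\*-topology, and cones contain $0$. For $K\subset X$ we put

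$$K^+=\{s\in X^*: sx\ge0\text{ for all }x\in K\},\qquad K^\perp=K^+\cap(-K)^+ .$$

Range and null space are denoted by $\mathcal R$ and $\mathcal N$. We write

$$M=\{x:Ax=b\},\qquad N=\mathcal N(A)\cap\mathcal N(c),$$

and keep the labels of [4] for the hypotheses:

- I. $\overline{\operatorname{cone}}(F-S)=X$;
- II. $S^+$ is locally compact;
- III. $\mathcal R(A)$ is finite dimensional;
- IV. $S$ is polyhedral, i.e. it is defined by finitely many inequalities $g_ix\ge0$ with $g_i\in X^*$;
- V. $\mathcal R(A')$ is closed.

We quote two standard consequences of the Hahn–Banach theorem [11, Chapters 3 and 4].

**(F1)** If a nonempty compact convex set $C\subset X$ misses a closed convex cone $T$, then some $s\in T^+$ is negative on $C$.

**(F2)** The closure of $\mathcal R(A')$ is $\mathcal N(A)^\perp$.

Under III the space $\mathcal R(A')$ is finite dimensional, so V holds. Under V we have

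$$\mathcal N(A)^\perp=\mathcal R(A'),\qquad N^+=N^\perp=\mathcal R(A')+Rc.\tag{2.1}$$

The second formula follows from the first, because a functional that vanishes on $N$ agrees on $\mathcal N(A)$ with a multiple of $c$.

**Lemma 2.1.** *Let $T\subset X$ be a closed convex cone with $T^+$ locally compact, and let $K$ be a nonempty convex set that misses $T$. Then some nonzero $s\in T^+$ satisfies $s\le0$ on $K$.*

**Proof.** By local compactness at $0$, there is a seminorm $\rho(s)=\max_{i\le k}|sx_i|$, with $x_i\in X$, for which $\{s\in T^+:\rho(s)\le1\}$ is compact. A compact set contains no ray, so $\rho>0$ on $T^+\setminus\{0\}$. Thus every nonzero element of $T^+$ has a positive multiple in the compact set $Q=\{s\in T^+:\rho(s)=1\}$.

The convex hull of finitely many points of $K$ is compact and misses $T$. By (F1), some element of $Q$ is negative at all these points. Hence the closed sets $\{s\in Q:sx\le0\}$, $x\in K$, have the finite intersection property, and so have a common point. □

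The second lemma is needed only in the polyhedral case.

**Lemma 2.2.** *Let $H$ be a nonempty convex set that misses a polyhedral cone $S$. Then $H$ misses a polyhedral cone $S_0\supset S$ such that no nonzero element of $S_0^+$ vanishes on $H$.*

**Proof.** Among the inequalities defining $S$, choose a minimal family $g_1x\ge0,\dots,g_mx\ge0$ whose solution set $S_0$ misses $H$. Then $m\geq 1$, and for each $j$ minimality gives $h_j\in H$ with $g_ih_j\ge0$ for all $i\ne j$.

We claim that the square matrix $(g_ih_j)$ is nonsingular. Otherwise, take a null vector $u\neq 0$, scaled so that its positive entries sum to $1$. Then $h=\sum_{u_j>0}u_jh_j$ lies in $H$, and for every $i$

$$g_ih=\sum_{u_j>0}u_j\,g_ih_j=\sum_{u_j\le0}|u_j|\,g_ih_j .$$

One of these two sums omits $j=i$, and all its terms are nonnegative. So $h\in S_0$, a contradiction.

Hence some $z\in\operatorname{span}H$ has $g_iz=1$ for all $i$. If $s\in S_0^+$ vanishes on $H$, then $sz=0$. For any $x\in X$ and small $\varepsilon>0$ we have $z\pm\varepsilon x\in S_0$, and so $sx=0$. □

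## 3. Main results

**Theorem 3.1** (Borwein and Wolkowicz). *Let $p$ be finite, and assume one of the following:*

(a) I, II *and* V, *with $S$ closed;*

(b) I *and* III;

(c) III *and* IV.

*Then $p=d$, and $d$ is attained at some $y^*\in Y^*$. If $x^*\in F$ and $cx^*=p$, then $(c-A'y^*)x^*=0$.*

**Proof.** If $x\in F$ and $y$ is feasible for (D), then

$$cx-by=(c-A'y)x\ge0.\tag{3.1}$$

All the conclusions therefore follow once we find $y$ with

$$c-A'y\in S^+,\qquad by\ge p.\tag{3.2}$$

Note that V, and hence (2.1), holds in all three cases. Fix $x_0\in F$ and put

$$H=\{x\in M: cx<p\}.$$

This set is convex, misses $S$, and satisfies $H+N=H$.

If $H$ is empty, then $c$ is bounded below on $M=x_0+\mathcal N(A)$, so it vanishes on $\mathcal N(A)$. Then $c=A'y$ for some $y$, and $by=cx_0\ge p$, which gives (3.2). Assume from now on that $H\ne\emptyset$.

*Step 1: the constraint qualification.* We may suppose that

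$$\text{no nonzero element of }S^+\text{ vanishes on }M.\tag{3.3}$$

In (a) and (b), an element of $S^+$ that vanishes on $M$ is nonpositive on $F-S$. By I it is nonpositive on $X$, and so it is zero. In (c), replace $S$ by the cone $S_0$ of Lemma 2.2, leaving $p$ and $H$ unchanged. The new cone satisfies (3.3) because $H\subset M$. It still contains $x_0$ and misses $H$. Since $S_0^+\subset S^+$, it suffices to prove (3.2) for $S_0$.

*Step 2: separation.* Let $T=S$ in case (a), and $T=N$ in cases (b) and (c). Then $T$ is a closed convex cone. Its polar is locally compact, by II in the first case, and by (2.1) and III in the others, where it is a finite dimensional space.

Since $H+N=H$ misses $S$, the convex set $H-S$ misses $S+N$, which contains $T$. Lemma 2.1 gives $s\ne0$ with $s\le0$ on $H-S$. As $S$ is a cone, this says that

$$s\in S^+,\qquad s\le0\ \text{ on }H.$$

*Step 3: scaling.* For $h\in H$, the functional $s$ is bounded above on $h+N\subset H$, so it vanishes on $N$. By (2.1), $s=\lambda c-A'y$ for some $\lambda\in R$ and $y\in Y^*$. Thus $sx=\lambda\,cx-by$ on $M$, and the inequalities $sh\le0\le sx_0$ become

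$$\lambda\,ch\le by\le\lambda\,cx_0\qquad(h\in H).\tag{3.4}$$

Since $ch<p\le cx_0$, we get $\lambda\ge0$. If $\lambda=0$, then $by=0$ and $s$ vanishes on $M$, contrary to (3.3). So we may rescale to make $\lambda=1$.

Now $c-A'y=s\in S^+$, and $by\ge\sup_{h\in H}ch$ by (3.4). This supremum is $p$, because the segment from any $h\in H$ to $x_0$ lies in $M$, and $c$ takes every value in $[ch,p)$ on it. This proves (3.2). □

The optimality conditions of [4, Corollary 3.2] follow in the usual way.

**Corollary 3.1.** *Assume* (a), (b) *or* (c) *of Theorem* 3.1, *and let $f:X\to R$ be convex and Fréchet differentiable. A point $x^*\in F$ minimizes $f$ on $F$ if and only if some $y\in Y^*$ satisfies*

$$\nabla f(x^*)-A'y\in S^+,\qquad(\nabla f(x^*)-A'y)x^*=0.$$

**Proof.** By convexity, $x^*$ minimizes $f$ on $F$ exactly when it minimizes $c=\nabla f(x^*)$ on $F$. Necessity is then Theorem 3.1, and sufficiency is (3.1). □

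## 4. An application

The problem that motivated [4] falls under case (b), where the compactness in Step 2 comes from the equations rather than from the cone.

**Example 4.1.** Let $S$ be the nonnegative cone of $X=L_2[0,1]$. Given $\psi_1,\dots,\psi_n,\hat x\in X$ with $\hat x>0$ a.e., put $Ax=((x,\psi_i))_{i\le n}$ and $b=A\hat x$.

For $x\in X$ and $t>0$, the function $\min(x,t\hat x)$ lies in $t(\hat x-S)$. It tends to $x$ as $t\to\infty$, by dominated convergence. Hence I and III hold.

Let $x^*$ be the point of least norm in the closed convex set $F$. Corollary 3.1, with $f(x)=\frac12\|x\|^2$, gives $y\in R^n$ such that $x^*-\sum y_i\psi_i$ is nonnegative and orthogonal to $x^*\ge0$. Therefore

$$x^*=\Big(\sum_{i=1}^n y_i\psi_i\Big)_+ .$$

This is the formula of [9], in the form obtained in [4, Example 4.1].

## 5. Duality without closedness of the cone

Case (b) was proved for an arbitrary convex cone, and in case (c) the cone is automatically closed. In case (a), the only obstruction is the one seen in Example 1.1: closing the cone may lower the primal value.

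**Proposition 5.1.** *Let $S$ be any convex cone, let $p$ be finite, and assume* I, II *and* V. *Put $\bar p=\inf\{cx:Ax=b,\ x\in\bar S\}$. Then $d=\bar p$, and $d$ is attained if it is finite. In particular, the conclusions of Theorem* 3.1 *hold if and only if $\bar p=p$.*

**Proof.** Replacing $S$ by $\bar S$ changes neither $S^+$ nor (D), and it can only enlarge $F-S$. So I, II and V persist, and $\bar p\le p<\infty$. If $\bar p$ is finite, apply Theorem 3.1(a) to $\bar S$. If $\bar p=-\infty$, then (3.1) for $\bar S$ shows that (D) is infeasible, so $d=-\infty$. □
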